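# Uniform Convergence of Polynomial Generalized Bayesian Nash Equilibria: Counterexamples and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Bayesian Nash equilibrium (GBNE) can be approximated by restricting strategies to polynomials of degree $d$. Tao and Xu proved that every uniform cluster point of the resulting polynomial GBNEs is a GBNE. We ask whether cluster points exist and how fast they are approached. We consider scalar types and actions, positive Lipschitz marginal densities, strongly concave interim utilities with continuously differentiable marginal utilities, and convex constraints with a uniform Slater condition.

We construct a game with Lipschitz data and a unique GBNE whose polynomial GBNEs have no cluster point. In contrast, suppose that the gradients of the interim constraints and marginal utilities, taken in a player's own action and type, have modulus of continuity $\omega$. Then the polynomial GBNEs approach the set of GBNEs uniformly, and their best response residual is $O(\sqrt{\omega(1/d)})$. For every $\omega$, a single game attains this order at all large degrees. When feasible sets depend on types only, Lipschitz constraints suffice for convergence, whereas Hölder continuity of every order below one does not, even in a Cournot duopoly.

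**MSC codes.** 91A27, 91A10, 41A29, 65K15

## 1 Introduction

In a Bayesian game [9], a strategy assigns an action to every value of a privately known type. Tao and Xu [13] introduced generalized Bayesian games with continuous type and action spaces, in which the actions available to a player depend on its type and on the strategies of its rivals. An equilibrium of such a game is a profile of functions, so it must be approximated before it can be computed.

Polynomial decision rules offer one way to do this. They were applied to continuous linear programs by Bampou and Kuhn [2], to Bayesian games by Guo, Xu and Zhang [8], and to generalized Bayesian games with scalar types and actions in [13]. The convergence theorems for games, [8, Theorem 4.1] and [13, Theorem 4.2], are conditional: a uniform limit of polynomial equilibria is an equilibrium. The latter assumes continuous data, compact action spaces, a uniform Slater condition, and constraints that are convex in the own action and Hölder in the own action and the types, with any exponents in $(0,1]$. Neither theorem produces a cluster point or a rate. The uniform norm matters here, because a GBNE requires optimal play from every type.

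For one player with a quadratic utility and no binding constraint, the question is classical. Under the uniform prior the polynomial strategy is a partial sum of a Legendre series. Such sums converge uniformly for Hölder exponents above $1/2$; see Gronwall [7], and Wang [14] for refined rates.

Pointwise constraints make the problem nonlinear. Bojanic and DeVore [3] studied best one-sided $L^1$ approximation through quadrature formulas. Després [4] and Allen and Kirby [1] estimated how well polynomials with bounds can approximate a function, but these estimates do not control the uniform error of the least squares solution. The standard route to that error combines Falk's energy estimate [6] with an inverse inequality. For constraints whose derivative has modulus of continuity $\omega$, it gives $O(\sqrt{d\,\omega(1/d)})$, which does not tend to zero. We know of no earlier result that locates the threshold for uniform convergence.

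We obtain three results. The upper bounds are proved under Assumption 2.1, which requires positive Lipschitz densities, smooth strongly concave utilities and a uniform Slater condition.

(a) **Absence of cluster points.** There is a game with Lipschitz data, a unique GBNE and a unique polynomial GBNE of each large degree, in which the polynomial GBNEs have no cluster point (Theorem 3.1). Hence [13, Theorem 4.2] cannot be upgraded to subsequential convergence, even at the largest Hölder exponents it allows.

(b) **The sharp rate for differentiable constraints.** A modulus of continuity $\omega$ for the gradients restores compactness, with no monotonicity assumption on the game. The best response residual is $O(\sqrt{\omega(1/d)})$ (Theorem 4.2). This gains a factor $\sqrt d$ on the standard route and is optimal for every $\omega$ (Theorem 3.1).

(c) **The threshold for type-dependent feasible sets.** If the constraints do not involve the rivals, Lipschitz continuity suffices for convergence (Theorem 4.2), and Hölder continuity of all orders below one does not (Theorem 3.2). The failure in (a) therefore needs action-dependent feasible sets.

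Section 2 fixes the model. Section 3 contains the lower bounds, and Section 4 the upper bounds that match them.

## 2 The model

We use the setting of [13, Section 4]. Player $i\in\{1,\dots,n\}$ has a type $\theta_i\in I:=[-1,1]$ and an action $a_i$ in a nondegenerate compact interval $\mathbb A_i$. The prior is $\eta$, with marginals $\eta_i$. The utility $u_i$ and the vector of constraints $g_i$ are continuous. Put
$$
\rho_i(a_i,f_{-i},\theta_i):=\mathbb E[u_i(a_i,f_{-i}(\theta_{-i}),\theta)\mid\theta_i],\qquad
h_i(a_i,f_{-i},\theta_i):=\mathbb E[g_i(a_i,f_{-i}(\theta_{-i}),\theta)\mid\theta_i],
$$
and $\mathcal A_i(f_{-i},\theta_i):=\{a_i\in\mathbb A_i:h_i(a_i,f_{-i},\theta_i)\le0\}$.

In all games below, $\rho_i$ has a unique maximizer over $\mathcal A_i(f_{-i},\theta_i)$, written $\Psi_i(f)(\theta_i)$. A *GBNE* is a fixed point of $\Psi$. We call $\|f-\Psi(f)\|_\infty$ the *best response residual* of $f$, the maximum being over players and types. Cluster points always refer to this norm. Let $\mathcal P_d$ be the polynomials of degree at most $d$.

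**Definition 2.1 (Polynomial GBNE [13]).** A profile $f^d$ is a polynomial GBNE of degree $d$ if each $f_i^d$ maximizes $\int\rho_i(p(\theta_i),f^d_{-i},\theta_i)\,d\eta_i$ among the $p\in\mathcal P_d$ with $p(\theta_i)\in\mathcal A_i(f^d_{-i},\theta_i)$ for all $\theta_i\in I$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Thus $\omega(\delta)\ge\delta$ for $\delta\le1$, and $\omega(c\delta)\le c\,\omega(\delta)$ for $c\ge1$. A function is $C^{1,\omega}$ *with constant* $L$ if it and its gradient are bounded by $L$ and the gradient has modulus of continuity $L\omega$.

**Assumption 2.1.** There are $L\ge1$ and a modulus $\omega$ such that, for every $i$ and every continuous $f_{-i}$:

(a) $\eta_i$ has an $L$-Lipschitz density $w_i\ge1/L$;

(b) $\partial_{a_i}\rho_i$ is $C^{1,\omega}$ in $(a_i,\theta_i)$ with constant $L$, and $\partial^2_{a_i}\rho_i\le-1/L$;

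(c) the components of $h_i$ are convex in $a_i$ and $L$-Lipschitz in $(a_i,\theta_i)$, and for each $\theta_i$ some $a_i\in\mathbb A_i$ satisfies $h_i\le-1/L$.

We consider two further conditions.

**(S)** The components of each $h_i$ are $C^{1,\omega}$ in $(a_i,\theta_i)$ with constant $L$, for every continuous $f_{-i}$.

**(T)** No $h_i$ depends on $f_{-i}$.

**Remark 2.1.** Suppose that types are independent, and that $\partial_{a_i}u_i$, $g_i$ and their gradients in $(a_i,\theta_i)$ are jointly continuous. Then (S) and the smoothness in (b) hold for some $\omega$, by uniform continuity.

We use Jackson's theorem and four classical inequalities; see [5]. For $Q\in\mathcal P_d$ with $H=\max_I|Q|$:

- Bernstein: $|\frac{d}{dt}Q(\cos t)|\le dH$.
- Chebyshev: $|Q(\cosh r)|\le H\exp(dr)$ for $r\ge0$.
- Nikolskii: $H\le(d+1)\|Q\|_{L^2(I)}$.
- Korkin–Zolotarev: $\int_I|Q|\,dx\ge2^{1-d}|c|$, where $c$ is the coefficient of $x^d$.

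## 3 Lower bounds for polynomial GBNEs

The examples rest on one effect. A ripple of height $\epsilon$ and degree $d+1$ in a binding capacity can displace the optimal polynomial of degree $d$ by order $\sqrt{d\epsilon}$. We first prove this for a single decision maker.

### 3.1 A least squares problem with an oscillating capacity

Let $T_m$ be the Chebyshev polynomials, and put $R_d(x):=(1-x^2)T_{d-1}(x)$ for $d\ge2$. The coefficient of $x^{d+1}$ in $R_d$ is $-2^{d-2}$. From $T_m(\cos t)=\cos mt$ and $(1-x^2)T_m''=xT_m'-m^2T_m$ we get, on $I$,
$$
|R_d|\le1-x^2,\qquad |R_d'|\le2d,\qquad |R_d''|\le4d^2. \tag{3.1}
$$

**Lemma 3.1 (Amplification of a ripple).** Let $\epsilon>0$ and $\delta\ge0$. Let $\psi\in\epsilon R_d+\mathcal P_d$ satisfy $|\psi-1|\le(1-x^2)/4$ on $I$, and put $M:=1+\|\psi'\|_\infty$. Let $p$ be the $L^2(I)$ projection of $2-x+\delta$ onto $\{v\in\mathcal P_d:0\le v\le\psi\}$, and put $H:=\|\psi-p\|_\infty$. Then either $H\ge3/4$ or
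$$
H^2+2\delta H\ \ge\ \frac{d\epsilon}{128}-\frac{8M^3}{d^2}.
$$

**Proof.** Suppose $H<3/4$, so that $p>0$ on $I$. Put $N=d+1$, $e=\psi-p\ge0$ and $\lambda=2-x+\delta-\psi$. Then $\lambda\ge(1-x)/2$, $\lambda(1)=\delta$ and $|\lambda'|\le M$.

We vary $e$ by a dilation, as in Pohozaev's identity [11]. For $0\le s<1$, the polynomial
$$
e_s(x):=(1-s)^{-N}e\big(x-s(1+x)\big)
$$
is nonnegative on $I$ and has the same coefficient of $x^N$ as $e$. Hence $\psi-e_s$ is feasible for small $s$. Differentiating $\int(\lambda+e_s)^2dx$ at $s=0$ gives
$$
\int_I(\lambda+e)\big(Ne-(1+x)e'\big)\,dx\ge0 .
$$
After integration by parts this reads
$$
e(1)^2+2\delta e(1)\ge\int_I\Big[\big(N\lambda+((1+x)\lambda)'\big)e+\big(N+\tfrac12\big)e^2\Big]dx .
$$
We have $\lambda\ge(1-x^2)/8+(1-x)/4$ and $((1+x)\lambda)'\ge-2M$. So the right side is at least
$$
\frac N8\int_I(1-x^2)e\,dx+\int_I\Big[\Big(\frac{N(1-x)}4-2M\Big)e+Ne^2\Big]dx .
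$$
The polynomial $(1-x^2)e$ has degree $d+3$ and leading coefficient $2^{d-2}\epsilon$. By the Korkin–Zolotarev inequality, its integral is at least $\epsilon/16$. The second integrand is nonnegative where $1-x\ge8M/N$, and is at least $-M^2/N$ elsewhere. The claim follows. ∎

### 3.2 Action-dependent feasible sets

To obtain a lower bound at every large degree, we let the approximation error of one player determine the ripple faced by another.

**Theorem 3.1 (Lower bound at all large degrees).** Let $\omega$ be a modulus, or let $\omega\equiv1$. There is a three-player game with independent uniform types that has a unique GBNE $f^*$ and, for all large $d$, a unique polynomial GBNE $f^d$, with
$$
\min\big\{\|f^d-f^*\|_\infty,\ \|f^d-\Psi(f^d)\|_\infty\big\}\ge\tfrac1{24}\sqrt{\omega(1/d)} . \tag{3.2}
$$
The game satisfies Assumption 2.1 for every modulus. Each $g_i$ is affine in $a_i$ and Lipschitz in $(a_i,\theta)$, uniformly in $a_{-i}$. Moreover:

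(i) if $\omega$ is a modulus, then (S) holds with this $\omega$;

(ii) if $\omega\equiv1$, then $\{f^d\}$ has no cluster point.

The same conclusions hold for a six-player game in which all $u_i$ are $C^2$ and all $g_i$ are Lipschitz in all variables jointly.

**Proof.** Put $\phi_d:=\omega(1/d)R_d/(4d)$. By (3.1), $|\phi_d|\le(1-x^2)/(4d)$ and $|\phi_d'|\le1/2$. If $\omega$ is a modulus, then also
$$
|\phi_d'(x)-\phi_d'(y)|\le\omega(1/d)\min\{1,d|x-y|\}\le\omega(|x-y|). \tag{3.3}
$$

*Step 1. The constrained player.* In both games, $g_i\equiv-1$ for $i\ne1$, and
$$
\mathbb A_1=[0,2],\qquad u_1=(2-\theta_1)a_1-\tfrac12a_1^2,\qquad g_1=a_1-1-\Phi(\theta_1,a_{-1}).
$$
Here $\Phi$ is continuous, and each $\Phi(\cdot,a_{-1})$ is a convex combination of $0$ and the $\phi_d$. This gives the stated regularity of $g_1$, Slater's condition at $a_1=0$, and (i) by (3.3).

The other players will be unaffected by player 1 and will have unique equilibrium strategies. These strategies will produce $\Phi=0$ in the exact game and $\Phi=\phi_d$ in the game of degree $d$, for all large $d$.

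Granting this, $f_1^*\equiv1$ and $\Psi_1(f^d)=1+\phi_d$. Further, $f_1^d$ is the polynomial of Lemma 3.1 with $\psi=1+\phi_d$, $\delta=0$ and $M\le3/2$. Thus $H=\|1+\phi_d-f_1^d\|_\infty$ satisfies
$$
H\ge\frac34\qquad\text{or}\qquad H^2\ge\frac{\omega(1/d)}{512}-\frac{27}{d^2}.
$$
Since $1/d\le\omega(1/d)\le1$ and $\|\phi_d\|_\infty\le1/(4d)$, we obtain (3.2) for large $d$.

For (ii), note that the constant $1-1/(4d)$ is feasible for player 1. Comparing it with $f_1^d$, and using $2-x\ge1+\phi_d\ge f_1^d$, gives $\|1+\phi_d-f_1^d\|_{L^2}^2=O(1/d)$. So the only possible cluster point of $\{f_1^d\}$ is $1$. The lower bound on $H$ excludes it.

*Step 2. Three players.* Take $\mathbb A_2=[0,1]$, $\mathbb A_3=[0,3]$ and
$$
u_2=a_2(a_3-\exp\theta_3)^2-\tfrac12a_2^2,\qquad u_3=a_3\exp\theta_3-\tfrac12a_3^2 .
$$
In the exact game, $f_3^*=\exp$ and $f_2^*=0$.

The Legendre partial sums of $\exp$ converge uniformly. Hence, for $d\ge d_0$, $f_3^d$ is the partial sum of degree $d$, and $f_2^d$ is the constant $t_d:=\mathbb E(f_3^d-\exp)^2<1$. Every Legendre coefficient of $\exp$ is positive, by Rodrigues' formula. So $t_d$ decreases strictly to $0$.

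Let $\Phi$ depend on $(\theta_1,a_2)$ only. Set $\Phi(\cdot,t_d)=\phi_d$ and $\Phi(\cdot,0)=0$. Interpolate linearly between consecutive $t_d$, and keep $\Phi$ constant in $a_2$ above $t_{d_0}$. This function is continuous because $\|\phi_d\|_\infty\to0$.

*Step 3. Six players.* For $k\ge1$, divide $(2^{-k-1},2^{-k})^2$ into $4^{k+1}$ equal squares. Assign distinct centers $y_d=(y_{d,2},y_{d,3})$ to the integers $4^k\le d<4^{k+1}$. The open balls of radius $1/(8d)$ about the $y_d$ are disjoint and miss the origin, and $0<y_{d,j}\le2d^{-1/2}$. Therefore
$$
\Phi(\theta_1,a_2,a_3):=\sum_{d\ge4}\big(1-8d\,\|(a_2,a_3)-y_d\|\big)_+\,\phi_d(\theta_1)
$$
is jointly Lipschitz. It equals $\phi_d$ at $y_d$ and vanishes at the origin.

Let $L_k$ be the Legendre polynomials, orthonormal for the uniform distribution. For $j=2,3$ put
$$
b:=\sum_{k\ge5}k^{-10}L_k,\qquad v_j:=\sum_{k\ge5}k^{10}\big(y_{k-1,j}^{41}-y_{k,j}^{41}\big)L_k .
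$$
These functions are $C^2$, since $\|L_k\|_{C^2}=O(k^{9/2})$. Give players $2,\dots,6$ the action space $[-1,1]$. Let $u_6=a_6b(\theta_6)-\frac12a_6^2$ and, for $j=2,3$,
$$
u_j=a_ja_{j+2}-\tfrac12a_j^2,\qquad
u_{j+2}=a_{j+2}\big[a_j-a_j^{41}+(b(\theta_6)-a_6)v_j(\theta_6)\big]-\tfrac12a_{j+2}^2 .
$$
Player 6 plays $b$ in the exact game, and its Legendre partial sum in degree $d\ge4$. The number $t:=\mathbb E[(b-f_6)v_j]$ is accordingly $0$ or, by telescoping, $y_{d,j}^{41}$.

Players $j$ and $j+2$ have constant best responses. In equilibrium they play a common value $a$, equal to the projection of $a-a^{41}+t$ onto $[-1,1]$. Since $|t|<1$, this holds exactly when $a^{41}=t$. Hence $(f_2,f_3)$ is $0$ in the exact game and $y_d$ in degree $d$.

In both games, every marginal interim utility has the form $c(\theta_i)-a_i$ with $c$ bounded in $C^2$. This verifies Assumption 2.1(b). ∎

The games in (ii) satisfy all hypotheses of [13, Theorem 4.2], and its statement on cluster points is vacuous for them. Note that the exact strategy of player 1 is a constant.

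### 3.3 Type-dependent feasible sets

Just below Lipschitz regularity, convergence fails without any dependence of the constraints on the rivals.

**Theorem 3.2 (A Cournot duopoly).** Let $0\le\gamma<1$. There is a symmetric Cournot duopoly with independent uniform types, linear demand, linear costs and capacity constraints $a_i\le\psi(\theta_i)$ such that:

(i) if $\gamma=0$, then $\psi$ is Hölder of every order below one, and if $\gamma>0$, then $\psi'$ is Hölder of order $\gamma$;

(ii) the GBNE $f^*$ and the polynomial GBNEs $f^d$ exist and are unique, and
$$
\limsup_{d\to\infty}d^{\gamma/2}\|f^d-f^*\|_\infty>0 .
$$

**Proof.** Let $d_k:=2^{5^k}$ and
$$
\psi:=1+\frac14\sum_{k\ge1}d_k^{-1-\gamma}R_{d_k}.
$$
Write $\psi_k$ for the $k$th partial sum. Take $\mathbb A_i=[0,2]$, price $6+\mathbb E\psi-a_1-a_2$ and unit cost $2(1+\theta_i)$.

Part (i). Let $s=|x-y|$. If $\gamma=0$, then (3.1) gives, for every $q\in(0,1)$,
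$$
|\psi(x)-\psi(y)|\le\sum_k\min\{d_k^{-1},s\}\le s^q\sum_kd_k^{q-1}.
$$
If $\gamma>0$, it gives $|\psi'(x)-\psi'(y)|\le\sum_kd_k^{-\gamma}\min\{1,d_ks\}$. This is $O(s^\gamma)$ because $d_{k+1}\ge2d_k$.

Part (ii). Against a feasible $f_j$, the unconstrained best response of firm $i$ is
$$
b(\theta_i)=2-\theta_i+\delta,\qquad \delta=\tfrac12\mathbb E(\psi-f_j)\ge0 .
$$
Since $b\ge\psi$, the unique GBNE is $(\psi,\psi)$. The polynomial best response is the $L^2$ projection of $b$ onto $\{v\in\mathcal P_d:0\le v\le\psi\}$. It is an $L^2$ contraction in $f_j$. So there is a unique polynomial GBNE, and it is symmetric, say $(f,f)$.

Fix $d=d_k$ and put $H=\|\psi-f\|_\infty$, so that $2\delta\le H$. Let $p$ be the projection of the same $b$ with $\psi_k$ in place of $\psi$. Both capacities are at least $3/4$, and they differ by at most $d^{-5}$. Multiplication by $1-2d^{-5}$ therefore maps each feasible set into the other. Adding the variational inequalities for the two projections gives $\|p-f\|_{L^2}^2=O(d^{-5})$. By Nikolskii's inequality,
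$$
H_k:=\|\psi_k-p\|_\infty\le H+O(d^{-3/2}).
$$
Lemma 3.1 applies with $\epsilon=d^{-1-\gamma}/4$ and $M\le1+k/2$. It gives $H_k\ge3/4$ or
$$
H_k^2+HH_k\ge d^{-\gamma}/512-O(k^3d^{-2}).
$$
Hence $H\ge c\,d^{-\gamma/2}$ for some $c>0$ and all large $k$. ∎

## 4 Convergence of polynomial GBNEs

We now show that the lower bounds are sharp. We first treat a generic problem, which represents one player facing fixed rival strategies.

### 4.1 Uniform error for a variational inequality over polynomials

Let $\mathbb A\subset[-L,L]$ be a compact interval, and let $\ell,\psi:I\to\mathbb A$ be $L$-Lipschitz with $\psi-\ell\ge1/L$. Let $F:\mathbb A\times I\to[-L,L]$ be $L$-Lipschitz, with $F(a',x)-F(a,x)\ge(a'-a)/L$ for $a<a'$. Let $f$ be an $L$-Lipschitz function with $\ell\le f\le\psi$ and
$$
F(f(x),x)(a-f(x))\ge0\qquad\text{for all }x\in I,\ a\in[\ell(x),\psi(x)]. \tag{4.1}
$$
Let $p\in\mathcal P_d$ satisfy $\ell\le p\le\psi$ and, with $F_p(x):=F(p(x),x)$,
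$$
\int_IF_p\,(v-p)\,dx\ge0\qquad\text{for all }v\in\mathcal P_d\text{ with }\ell\le v\le\psi. \tag{4.2}
$$
In this subsection $d\ge d_0(L)$, and the constants in $\lesssim$ and $\asymp$ depend only on $L$.

We identify a function of $x=\cos t$ with an even periodic function of $t$. A prime denotes $d/dx$ and a dot denotes $d/dt$. Put
$$
\tau(\delta):=\sup_{|s|\le\delta}\int_{-\pi}^{\pi}|\dot f(t+s)-\dot f(t)|\,dt,\qquad A:=\frac1d+\tau(1/d)\lesssim1 .
$$
Let $\sigma(t):=\sin t+1/d$ on $[0,\pi]$, and let $\zeta(t):=(1+d|t|)^{-4}$. Put $s_j=j\pi/d$, and split $I$ into the cells $I_j:=\cos[s_{j-1},s_j]$, $1\le j\le d$. On the $j$th cell, $|I_j|\asymp\sigma/d$.

With $m=\lfloor d/4\rfloor$, define the Jackson kernels
$$
k(t):=\Big(\frac{\sin(mt/2)}{m\sin(t/2)}\Big)^4,\qquad k_j(t):=k(t-s_j)+k(t+s_j),\qquad J:=k\Big/\int_{-\pi}^{\pi}k\,dt .
$$
Both $k$ and $k_j$ are polynomials in $x$ of degree at most $d/2$, nonnegative on $I$. On $[0,\pi]$ we have $k\lesssim\zeta$ and $k_j\lesssim\zeta(\cdot-s_j)$, while $k_j\gtrsim1$ on $I_j$. Also $\int J(s)(1+d|s|)^2ds\lesssim1$.

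Let $q:=J*f\in\mathcal P_d$, the convolution being in $t$. Since $J$ is even, $\|f-q\|_{L^1(dt)}\le\int J(s)|s|\tau(|s|)\,ds$. Similarly, $\|\dot f-\dot q\|_{L^1(dt)}\le\int J(s)\tau(|s|)\,ds$. Using $\tau(|s|)\le(1+d|s|)\tau(1/d)$ and $|\dot f|\le L|\sin t|$, we obtain
$$
\|f-q\|_\infty\lesssim\frac1d,\qquad|\dot q|\lesssim\sigma,\qquad
\sum_j\max_{I_j}|f-q|\lesssim\int_0^\pi\big(d|f-q|+|\dot f-\dot q|\big)dt\lesssim A. \tag{4.3}
$$

Problem (4.2) has a strictly feasible polynomial. Hence there are finite nonnegative multiplier measures $\nu_+$ on $\{p=\psi\}$ and $\nu_-$ on $\{p=\ell\}$ such that
$$
\Lambda:=F_p\,dx+\nu_+-\nu_-\quad\text{annihilates }\mathcal P_d. \tag{4.4}
$$
Write $\nu:=\nu_++\nu_-$ and $|\Lambda|:=|F_p|\,dx+\nu$, and put
$$
e:=p-f,\qquad Q:=p-q,\qquad\lambda(x):=F(f(x),x),\qquad E:=F_p\,e .
$$
By (4.1), $E\ge|\lambda||e|+e^2/L$. Moreover $\pm e\ge0$ on the support of $\nu_\pm$. So
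$$
\mu:=e\Lambda=E\,dx+|e|\,\nu
$$
is a nonnegative measure. Put $\mu_j:=\int k_j\,d\mu$, so that $\sum_j\mu_j\lesssim\mu(I)$.

At an interior contact point $|p'|\le L$, and $\dot Q=0$ at the endpoints. Thus
$$
|\dot Q|\lesssim\sigma\quad\text{on the support of }\nu. \tag{4.5}
$$

**Lemma 4.1 (Bounds on the multipliers).**

(i) If $v\ge0$ on $I$ is a polynomial of degree at most $d/2$, then $\int v\,d|\Lambda|\lesssim\int v|F_p|\,dx+\int v\,d\mu$. In particular,
$$
|\Lambda|(I_j)\lesssim\int k_j|F_p|\,dx+\mu_j\lesssim|I_j|+\mu_j. \tag{4.6}
$$

(ii) $\mu(I)\lesssim A/d$ and $\int_I|e|\,dx\lesssim A$.

**Proof.** Part (i). Choose a polynomial $\chi$, of degree bounded in terms of $L$, within $1/(4L)$ of $f-(\ell+\psi)/2$. On the support of $\nu_\pm$ we have $\pm\chi\ge1/(4L)-|e|$. The identity $\Lambda(v\chi)=0$ then gives
$$
\frac1{4L}\int v\,d\nu\le\int v|e|\,d\nu+\int v|\chi F_p|\,dx .
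$$
For (4.6), take $v=k_j$ and note that $\int k_j\,dx\lesssim|I_j|$.

Part (ii). By (4.4), (4.6) and (4.3),
$$
\mu(I)=\Lambda(q-f)\lesssim\sum_j\max_{I_j}|q-f|\Big(\frac1d+\mu_j\Big)\lesssim\frac Ad+\frac{\mu(I)}d .
$$
For large $d$ the last term is absorbed. Finally, $\int|e|\,dx\lesssim\sqrt{A/d}\le A$. ∎

The next lemma is the central estimate. To localize the bound on $\mu(I)$, one would like to multiply $Q$ by a cutoff, but that raises the degree. We instead divide by $z-x$, with $z>1$, and cancel the resulting pole.

**Lemma 4.2 (Localization of the error).** Let $B:=\int|\dot Q|\,\sigma^{-1}d\nu$. Then $\|p-f\|_\infty^2\lesssim A+B$.

**Proof.** Let $H:=\|Q\|_\infty\lesssim1$. After a reflection, we may assume that the maximum is attained at some $t_0\in[0,\pi/2]$. Put $\lambda_0:=|\lambda(\cos t_0)|$ and $r_0:=\max\{t_0,K/d\}$. Here $K\ge1$ is a constant to be chosen, and $d\ge K$. Implied constants do not depend on $K$.

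*Step 1. A test polynomial.* Let $G(r):=Q(\cosh r)$. Let $Z\in\mathcal P_d$ be given by $Z(\cos t)=k(t)\cos(\lceil d/2\rceil t)$. We claim that there are $r\in[r_0,8r_0]$ and numbers $\alpha,\beta$ with
$$
G(r)+\beta\,\frac{dG}{dr}(r)=\alpha Z(\cosh r),\qquad|\beta|\le\frac7d,\qquad|\alpha|\le2H\exp(-2K). \tag{4.7}
$$
If $|G|\le(7/d)|dG/dr|$ at some point of $[r_0,8r_0]$, take that point and $\alpha=0$. Otherwise, Gronwall's lemma and Chebyshev's inequality give
$$
|G(8r_0)|\le\exp(dr_0)|G(r_0)|\le H\exp(2dr_0).
$$
Since $k\ge1$ on the imaginary axis, $Z(\cosh 8r_0)\ge\frac12\exp(4dr_0)$. So we may take $r=8r_0$ and $\beta=0$. This proves the claim.

Put $z=\cosh r$ and
$$
P(x):=\frac{\sinh r}{z-x},\qquad W(x):=\frac{1-x^2}{z-x}.
$$
The polynomial $(Q-\alpha Z)\sinh r-\beta(1-x^2)Q'$ has degree at most $d+1$, and it vanishes at $z$ by (4.7). Hence $P(Q-\alpha Z)-\beta WQ'$ belongs to $\mathcal P_d$. By (4.4),
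$$
\int P\,d\mu=\Lambda\big(P(q-f)\big)+\alpha\Lambda(PZ)+\beta\Lambda(WQ'). \tag{4.8}
$$
Since $K/d\le r\le4\pi$, we have $z-x\asymp r^2+t^2$ for $t\in[0,\pi]$. Consequently
$$
P\asymp\frac r{r^2+t^2}\lesssim\frac1\sigma,\qquad\frac kr\lesssim P,\qquad0\le W\le2,\qquad|W'|\lesssim\frac Pr,\qquad|WQ'|\lesssim\frac{|\dot Q|}\sigma. \tag{4.9}
$$

*Step 2. The right side of (4.8).* We have $P\lesssim d$ and $|I_j|\max_{I_j}P\lesssim1/d$. So (4.3) and Lemma 4.1 give
$$
|\Lambda(P(q-f))|\lesssim A/d+\mu(I)\lesssim A/d .
$$

For the second term, use $|PZ|\lesssim k/r$ and Lemma 4.1(i) with $v=k$. Since $\lambda$ is Lipschitz, $|F_p|\lesssim\lambda_0+H+r+t$. Also $\int k\,dx\lesssim d^{-2}$ and $\int kt\,dx\lesssim d^{-3}$. Therefore
$$
|\alpha\Lambda(PZ)|\lesssim\exp(-2K)\Big[\frac{H(\lambda_0+H)}d+\frac1{d^2}+\int P\,d\mu\Big].
$$

For the third term, put $Y(x):=\int_{f(x)}^{p(x)}F(a,x)\,da$. By (4.1) and monotonicity, $0\le Y\le E$. Since $F$ and $f$ are Lipschitz, $Y'=F_pe'+O(|e|)$ almost everywhere. As $W(\pm1)=0$, integration by parts yields
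$$
\Big|\int WF_p\,e'\,dx\Big|\lesssim\frac1r\int P\,d\mu+\int|e|\,dx .
$$
Now $Q'=e'+(f-q)'$, and $\int|(f-q)'|\,dx\lesssim A$ by (4.3). The multipliers contribute $O(B)$ by (4.9). Thus
$$
|\beta\Lambda(WQ')|\lesssim\frac1K\int P\,d\mu+\frac{A+B}d .
$$
For $K$ large the terms containing $\int P\,d\mu$ are absorbed, and
$$
d\int P\,d\mu\lesssim A+B+\exp(-2K)H(\lambda_0+H). \tag{4.10}
$$

*Step 3. The left side of (4.8).* We may assume that $H$ exceeds a large multiple of $1/d$, since otherwise the lemma follows from (4.3). For $t\in[t_0,t_0+1/(2d)]$, Bernstein's inequality gives $|Q|\ge H/2$. On this interval we then have $|e|\ge H/4$ and $|\lambda|\ge\lambda_0-H/8$, and hence $E\gtrsim H(\lambda_0+H)$.

On the same interval $P\gtrsim1/r_0$. Its length in the variable $x$ is at least a constant times $(t_0+1/d)/d\ge r_0/(Kd)$. Hence
$$
d\int P\,d\mu\gtrsim\frac{H(\lambda_0+H)}K .
$$
Compare this with (4.10), and fix $K=K(L)$ so that $K\exp(-2K)$ is sufficiently small. Then $H^2\lesssim A+B$, and (4.3) completes the proof. ∎

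It remains to estimate $B$. For a Lipschitz function $\varphi$, let $o_\varphi(x,\delta)$ be the essential oscillation of $\varphi'$ on $U(x,\delta):=I\cap[x-\delta,x+\delta]$. Put
$$
\Omega(\varphi,\delta):=\int_Io_\varphi(x,\delta)\,dx .
$$
This is an averaged modulus in the sense of Sendov and Popov [12]. It accommodates the kinks that occur when the active constraint changes.

**Theorem 4.1 (Uniform error for the generic problem).**

(i) $\|p-f\|_\infty\lesssim A^{1/6}$.

(ii) If $\omega$ is a modulus and $\Omega(\varphi,\delta)\le L\omega(\delta)$ for all $\delta>0$ and $\varphi\in\{\ell,\psi,f\}$, then $\|p-f\|_\infty\lesssim\sqrt{\omega(1/d)}$.

**Proof.** Part (i). Fix a smooth, compactly supported function $\xi$ equal to $1$ on $[-1,1]$. Then $\dot Q$ is the convolution of $Q$ with $(2\pi)^{-1}\sum_l\mathrm il\,\xi(l/d)\exp(\mathrm ilt)$. By Poisson summation, this kernel is $O(d^2\zeta)$ on $[-\pi,\pi]$. Since $Q$ is even,
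$$
\max_{I_j}|\dot Q|\lesssim d^2\int_0^\pi\zeta(s_j-s)|Q(s)|\,ds .
$$
Apply the first inequality of (4.6), using (4.5) for the terms $\mu_j$. Since $\sum_j\zeta(s_j-s)\zeta(s_j-t)\lesssim\zeta(t-s)$, we get
$$
\int|\dot Q|\,d\nu\lesssim\mu(I)+d^2\int_0^\pi\!\!\int_0^\pi\zeta(t-s)\,|Q(s)|\,|F_p(t)|\sin t\,ds\,dt .
$$
We have $|F_p|\lesssim|\lambda|+|e|\lesssim1$, and $\lambda$ is Lipschitz. Together with $2|e(s)e(t)|\le e(s)^2+e(t)^2$, this gives
$$
|Q(s)||F_p(t)|\sin t\lesssim|f-q|(s)+E(s)\sin s+E(t)\sin t+|e(s)||t-s| .
$$
Now $\int\zeta\,dt\lesssim1/d$ and $\int|t|\zeta\,dt\lesssim d^{-2}$. So (4.3) and Lemma 4.1(ii) yield
$$
\int|\dot Q|\,d\nu\lesssim A+\int_0^\pi|e|\,dt\lesssim\sqrt A .
$$
In the last step we split the integral at $\sin t=\sqrt A$ and used $\int|e|\,dx\lesssim A$.

For $\delta\ge1/d$, (4.6) gives $\nu\{\sin t\le\delta\}\lesssim\delta^2+\mu(I)$. By (4.5), $B\lesssim\delta^2+A+\sqrt A/\delta$. Taking $\delta=A^{1/6}$ gives $B\lesssim A^{1/3}$, and Lemma 4.2 applies.

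Part (ii). For $|s|\le\delta$ and almost every $t$,
$$
|\dot f(t+s)-\dot f(t)|\le L\delta+|\sin t|\,o_f(\cos t,\delta).
$$
Hence $A\lesssim\omega(1/d)$.

Put $O:=o_\ell+o_\psi+o_f$. Let $x=\cos t$ be a contact point with $|x|\le1-1/d$, and let $\delta\ge1/d$. We claim that
$$
|p'(x)-f'(y)|\le d|e(x)|+2O(x,\delta)\quad\text{for almost every }y\in U(x,\delta). \tag{4.11}
$$
Suppose $p(x)=\psi(x)$; the other case is symmetric. Since $p\le\psi$, the number $p'(x)$ lies between the essential bounds of $\psi'$ on $U(x,\delta)$. So $|p'(x)-\psi'(y)|\le o_\psi(x,\delta)$.

The slack $S=\psi-f$ is nonnegative, and $S(x)=|e(x)|$. Its difference quotient is at least $-dS(x)$ on $[x,x+1/d]$, and at most $dS(x)$ on $[x-1/d,x]$. Therefore $|S'(y)|\le dS(x)+o_S(x,\delta)$. This proves (4.11).

Inserting (4.11) into $\dot Q(t)=\int J(s)[\dot p(t)-\dot f(t-s)]\,ds$ gives
$$
\frac{|\dot Q(t)|}{\sigma(t)}\lesssim\frac1{d\,\sigma(t)}+d|e(x)|+\int J(s)\,O(x,1/d+|s|)\,ds .
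$$
We integrate this against $\nu$, using (4.6). The first term contributes at most a constant times $1/d+\mu(I)$, and the second at most $d\,\mu(I)$. For the third, note that $O\lesssim1$ and that $O(x,\delta)\le O(x',\delta+\pi/d)$ when $x$ and $x'$ lie in one cell. Thus
$$
\int O(x,1/d+|s|)\,d\nu\lesssim\omega\big((1+\pi)/d+|s|\big)+\mu(I)\lesssim(1+d|s|)\,\omega(1/d).
$$
By (4.5) and (4.6), the contact points with $|x|>1-1/d$ contribute at most a constant times $1/d+\mu(I)$ to $B$. Altogether $B\lesssim\omega(1/d)$, and Lemma 4.2 applies. ∎

### 4.2 Compactness and rate of convergence in the game

**Theorem 4.2 (Uniform convergence of polynomial GBNEs).** Let Assumption 2.1 hold, and let $f^d$ be any polynomial GBNEs of degrees $d\to\infty$.

(i) Under (S), there is a constant $C$, depending only on $L$ and the action spaces, such that for all large $d$,
$$
\|f^d-\Psi(f^d)\|_\infty\le C\sqrt{\omega(1/d)} .
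$$

(ii) Under (T), $\|f^d-\Psi(f^d)\|_\infty\to0$.

In both cases $\{f^d\}$ is relatively compact, and its uniform distance to the set of continuous GBNEs tends to zero. In particular, it converges if that set is a singleton.

**Proof.** Fix $i$ and freeze $f^d_{-i}$. Write $x=\theta_i$, $p=f_i^d$, $f=\Psi_i(f^d)$, $F=-w_i\,\partial_{a_i}\rho_i$ and $\mathcal A_i(f^d_{-i},x)=[\ell(x),\psi(x)]$. Then (4.1) and (4.2) are the optimality conditions for $f$ and $p$. All constants below depend only on $L$ and the action spaces.

*Step 1. The hypotheses of Section 4.1.* Actions within $L^{-2}$ of a Slater point are feasible, so $\psi-\ell$ has a positive lower bound. An action feasible at $x$ becomes feasible at $y$ when it is moved the fraction $\min\{1,L^2|x-y|\}$ of the way to a Slater point for $y$, as in [13, Lemma 3.1]. Hence $\ell$ and $\psi$ are Lipschitz.

Extend $D:=\partial_{a_i}\rho_i$ to all real actions by repeated reflections $D(\bar a+s,x)=2D(\bar a,x)-D(\bar a-s,x)$ at endpoints $\bar a$. The extension has slope at most $-1/L$ in the action and is $C^{1,\omega}$ on bounded sets. Its zero $b(x)$ lies within $L^2$ of $\mathbb A_i$. By the implicit function theorem, $b$ is $C^{1,\omega}$ with a uniform constant. Since
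$$
f=\min\{\psi,\max\{\ell,b\}\}, \tag{4.12}
$$
$f$ is uniformly Lipschitz. So Section 4.1 applies with a larger $L$.

*Step 2. Part (i).* We verify the hypothesis of Theorem 4.1(ii). It suffices to consider $\delta\le1$.

We use the following observation. Let $g$ be a bounded version of $\varphi'$, defined on a set of full measure. Suppose that for every $x$ we have $g(y)-g(y')\le c(x)$, with $c\ge0$, for all $y<y'$ in $U(x,\delta)$ at which $g$ is defined. Then, for almost every $|x|\le1-\delta$,
$$
o_\varphi(x,\delta)\le g(x+\delta)-g(x-\delta)+2c(x).
$$
On integration the first two terms telescope, and so
$$
\Omega(\varphi,\delta)\le2\int_Ic\,dx+8\delta\|g\|_\infty. \tag{4.13}
$$

Let $x$ be an interior point at which $\psi$ is differentiable. If $\psi(x)<\max\mathbb A_i$, then some component $h$ of $h_i$ vanishes at $(\psi(x),x)$. Convexity and Slater's condition give $\partial_ah\ge1/(L|\mathbb A_i|)$ there. Expanding the inequality $h(\psi(y),y)\le0$ about this point gives
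$$
\psi(y)\le\psi(x)+\psi'(x)(y-x)+C|y-x|\,\omega(|y-x|),
$$
where differentiability at $x$ identifies the slope as $\psi'(x)$. The same inequality is trivial if $\psi(x)=\max\mathbb A_i$.

Adding two such inequalities yields $\psi'(y')-\psi'(y)\le2C\omega(y'-y)$ for $y<y'$. By (4.13) applied to $-\psi$, we have $\Omega(\psi,\delta)\lesssim\omega(\delta)$. The same bound holds for $\ell$ by symmetry, and for $b$ by Step 1.

Next, let $\varphi$ be Lipschitz and take $g=\varphi'\mathbf 1_{\{\varphi>0\}}$, a version of $(\varphi_+)'$. We claim that $g(y)-g(y')\le o_\varphi(x,\delta)$ at points of differentiability $y<y'$ in $U(x,\delta)$. This is clear unless exactly one of $\varphi(y),\varphi(y')$ is positive.

- If $\varphi(y)>0\ge\varphi(y')$, then $\varphi'$ has negative essential infimum on $U(x,\delta)$. So $\varphi'(y)\le o_\varphi(x,\delta)$.
- If $\varphi(y)\le0<\varphi(y')$, then $\varphi'$ has positive essential supremum there. So $-\varphi'(y')\le o_\varphi(x,\delta)$.

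By (4.13),
$$
\Omega(\varphi_+,\delta)\le2\Omega(\varphi,\delta)+8\delta\|\varphi'\|_\infty .
$$
Formula (4.12) builds $f$ from $\ell,\psi,b$ by sums, differences and positive parts. Hence $\Omega(f,\delta)\lesssim\omega(\delta)$, and Theorem 4.1(ii) gives (i).

*Step 3. Part (ii).* Under (T), $\ell$ and $\psi$ do not depend on $d$. The functions $b$ lie in a compact subset of $C^1(I)$, by the Arzelà–Ascoli theorem. The map $\varphi\mapsto\varphi_+$ is continuous on $W^{1,1}(I)$; see [10]. So by (4.12), the functions $f$ lie in a compact subset of $W^{1,1}(I)$, and the functions $\dot f$ lie in a compact subset of $L^1(-\pi,\pi)$.

Translation is uniformly continuous on such a set. Thus $A\to0$, and Theorem 4.1(i) gives (ii).

*Step 4. Cluster points.* The profiles $\Psi(f^d)$ are uniformly bounded and uniformly Lipschitz, and the residuals tend to zero. Hence $\{f^d\}$ is relatively compact.

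Let $f^d\to f^\infty$ along a subsequence. Then $\rho_i$ and $h_i$ converge uniformly, because $u_i$ and $g_i$ are uniformly continuous. The feasible intervals converge by Slater's condition, and the maximizers converge by strong concavity. Therefore $\Psi(f^d)\to\Psi(f^\infty)$, and $f^\infty=\Psi(f^\infty)$. ∎

**Remark 4.1.** The rate in (i) concerns the residual. It transfers to $\|f^d-f^*\|_\infty$ whenever the game has an error bound $\|f-f^*\|_\infty\le C\|f-\Psi(f)\|_\infty$, for instance when $\Psi$ is a contraction. By Theorem 3.1(i), the rate is optimal for every modulus. By Theorem 3.1(ii), conditions (S) and (T) cannot both be dropped. By Theorem 3.2, Lipschitz continuity under (T) cannot be relaxed to Hölder continuity.
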